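# A short proof of the bias and variance bounds for subset simulation with fixed levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the Au–Beck bounds on the bias and the coefficient of variation of the subset simulation estimator. The premises are those of the original analysis: fixed levels, stationary and mutually uncorrelated chains, bounded correlation factors, and an asymptotically Normal estimator at each level. The relative error is written as a telescoping sum with one term per level, and one application of Fatou's lemma removes its nonlinear part. Both bounds follow with their original constants, for any dependence between levels. The argument also supplies a remainder estimate that the original proof omits. Normality cannot simply be dropped, but ergodicity can replace it when the number of chains is fixed.

*Keywords:* Subset simulation; Reliability; Markov chain Monte Carlo; Bias; Coefficient of variation

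## 1. Introduction

A system whose uncertain parameters $\boldsymbol\theta\in\mathbb R^n$ have density $q(\boldsymbol\theta)=\prod_j q_j(\theta_j)$ fails with probability

$$P_F=\int I_F(\boldsymbol\theta)\,q(\boldsymbol\theta)\,\mathrm d\boldsymbol\theta, \tag{1}$$

where $I_F$ is the indicator of the failure region $F$. Subset simulation, due to Au and Beck [1], approaches $F$ through nested regions $\mathbb R^n=F_0\supset F_1\supset\dots\supset F_m=F$. It spends $N$ samples on an estimator $\tilde P_i$ of each $P_i=P(F_i|F_{i-1})\in(0,1)$ and returns

$$\tilde P_F=\tilde P_1\tilde P_2\cdots\tilde P_m. \tag{2}$$

The main theoretical result of [1], its Propositions 1 and 2, bounds the error of this product in terms of the coefficients of variation (c.o.v.) $\delta_i$ of the factors. Under the premises listed in Section 5, and up to $o(1/N)$, the relative bias is at most $\sum_{i>j}\delta_i\delta_j$ in magnitude and the relative mean square error is at most $\sum_{i,j}\delta_i\delta_j$.

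The proof in [1] expands the relative error into $2^m-1$ products and discards those of higher order. For this to be valid, mixed moments of order up to $2m$ must be negligible. They are not estimated there, and the means and variances used in that proof do not control them (Section 7.2). Breitung [2] rederives the leading term of the variance by the delta method, as an approximation without an error bound. Rigorous delta methods for moments, such as [3], rely on higher moments.

Particle theory offers another route. It gives exact unbiasedness and limit theorems for splitting algorithms [4,5], including a version that keeps every state of each chain [6]. These results, however, are tied to a rule for resampling the seeds, whereas the analysis in [1] leaves the dependence between levels unspecified.

The proof presented here keeps that generality. It uses an identity with $m$ terms, and needs neither higher moments nor a joint limit law. Its tools are classical: the telescoping of a product, and the Fatou argument familiar from the theory of uniform integrability [7]. The contribution is the observation that these two suffice. The proof of the bounds occupies Sections 2 and 5. The one property of the Markov chains that it needs is proved in Section 3, so no lemma of [1] is invoked.

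## 2. Basic idea of the proof

Denote the relative errors of one factor and of a partial product by

$$u_i=\frac{\tilde P_i}{P_i}-1,\qquad e_k=\prod_{i=1}^k\frac{\tilde P_i}{P_i}-1. \tag{3}$$

Thus $e_0=0$ and $e_m=(\tilde P_F-P_F)/P_F$. Summing the identities $e_i-e_{i-1}=u_i(1+e_{i-1})$ gives

$$e_k=\sum_{i=1}^k u_i\,(1+e_{i-1}). \tag{4}$$

All the nonlinearity sits in the terms $u_ie_{i-1}$. The idea is to leave $e_{i-1}$ unexpanded, because it is bounded. Indeed, every $\tilde P_i$ lies in $[0,1]$, so with $B=1/P_F$,

$$0\le 1+e_k\le B,\qquad |e_k|\le B. \tag{5}$$

It will be enough to know that this bounded factor tends to zero.

## 3. Markov chain simulation

The modified Metropolis algorithm [1] moves from $\boldsymbol\theta\in F_i$ as follows.

1. Independently for each $j$, draw $\xi_j$ from a symmetric proposal density $p_j^*(\cdot|\theta_j)$. Put $\tilde\theta_j=\xi_j$ with probability $\min\{1,q_j(\xi_j)/q_j(\theta_j)\}$, and $\tilde\theta_j=\theta_j$ otherwise.
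2. The next state $\boldsymbol\theta'$ is $\tilde{\boldsymbol\theta}$ if $\tilde{\boldsymbol\theta}\in F_i$, and $\boldsymbol\theta$ otherwise.

This chain is reversible with respect to $q(\cdot|F_i)$. To verify this, apply Step 1 to $\boldsymbol\theta\sim q$. Off the diagonal, $(\theta_j,\tilde\theta_j)$ has the symmetric density $p_j^*(y|x)\min\{q_j(x),q_j(y)\}$, so this pair is exchangeable. The $n$ pairs are independent, so $(\boldsymbol\theta,\tilde{\boldsymbol\theta})$ is exchangeable too. For $A,A'\subset F_i$, the expression

$$P(\boldsymbol\theta\in A,\ \boldsymbol\theta'\in A')=P(\boldsymbol\theta\in A,\ \tilde{\boldsymbol\theta}\in A')+P(\boldsymbol\theta\in A\cap A',\ \tilde{\boldsymbol\theta}\notin F_i) \tag{6}$$

is therefore symmetric in $A$ and $A'$, which is reversibility. Taking $A=F_i$ shows that $q(\cdot|F_i)$ is stationary.

## 4. Subset simulation procedure

Level 0 consists of $N$ independent samples from $q$, which we regard as $N$ chains of length one. For $1\le i<m$, level $i$ consists of $N_c$ chains of length $L=N/N_c$, each run as in Section 3 from a first state, or seed, in $F_i$. The number $N_c$ is nonrandom, but may depend on $N$ and on the level. If $\boldsymbol\theta_1^{(i)},\dots,\boldsymbol\theta_N^{(i)}$ are the samples at level $i$, the factors in Eq. (2) are

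$$\tilde P_i=\frac1N\sum_{k=1}^N I_{F_i}\big(\boldsymbol\theta_k^{(i-1)}\big). \tag{7}$$

In practice the seeds come from the preceding level, which makes these factors dependent.

## 5. Statistical properties of the estimators

The regions $F_i$ and the proposal densities are fixed, and $N\to\infty$. We write $\|X\|=(E[X^2])^{1/2}$. The premises are the following.

**(H1)** Each seed at level $i$ has distribution $q(\cdot|F_i)$.

**(H2)** The values of $I_{F_i}$ on different chains of level $i-1$ are uncorrelated.

**(H3)** The correlation factors

$$\gamma_i=2\sum_{k=1}^{L-1}\Big(1-\frac kL\Big)\rho_i(k) \tag{8}$$

remain bounded. Here $\rho_i(k)$ is the lag-$k$ correlation of $I_{F_i}$ along a stationary chain of level $i-1$.

**(H4)** Each $\tilde P_i$, standardized by its mean and standard deviation, converges in distribution to a standard Normal variable $G$.

All four belong to the analysis in Section 6 of [1]. Conditions (H1) and (H2) are stated there. Condition (H3) is used there tacitly, in the form $\delta_i=O(N^{-1/2})$; it holds whenever $L$ is bounded or $\sum_k|\rho_i(k)|<\infty$. Condition (H4) is asserted there for ergodic chains, by appeal to the central limit theorem. We return to it in Section 6.

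### 5.1. Conditional probability estimators $\tilde P_i$

By (H1) and Section 3, every chain is stationary. The sum of $I_{F_i}$ along one chain of level $i-1$ thus has mean $LP_i$ and variance

$$P_i(1-P_i)\sum_{k,l=1}^L\rho_i(|k-l|)=LP_i(1-P_i)(1+\gamma_i).$$

By (H2), these variances add over the chains. With (H3), this gives

$$E[u_i]=0,\qquad \delta_i^2=\|u_i\|^2=\frac{1-P_i}{P_iN}(1+\gamma_i)=O(1/N). \tag{9}$$

### 5.2. Failure probability estimator $\tilde P_F$

We use two textbook facts [7] about a sequence $X_N$ converging in distribution to $X$.

- *Slutsky's theorem.* If $Y_N\to0$ in probability and $h$ is continuous, then $h(X_N,Y_N)$ converges in distribution to $h(X,0)$.
- *Fatou's lemma.* If $X_N\ge0$, then $\liminf E[X_N]\ge E[X]$.

**Lemma 1.** *Under (H1)–(H4), $\|u_ie_{i-1}\|=o(N^{-1/2})$ for every $i$. Hence, for every $k$,*

$$\Big\|e_k-\sum_{i=1}^k u_i\Big\|=o(N^{-1/2}). \tag{10}$$

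**Proof.** By Eqs. (4), (5) and (9), $\|e_{i-1}\|\le B\sum_{j<i}\delta_j\to0$. Put $Z_i=u_i/\delta_i$, so that $E[Z_i^2]=1$. By (H4) and Slutsky's theorem, the nonnegative variables $Z_i^2(B^2-e_{i-1}^2)$ converge in distribution to $B^2G^2$. Fatou's lemma gives

$$\liminf\big(B^2-\|Z_ie_{i-1}\|^2\big)\ge B^2,$$

so $\|Z_ie_{i-1}\|\to0$. Multiplying by $\delta_i=O(N^{-1/2})$ proves the first claim, and Eq. (4) then gives the second. $\square$

**Proposition 1.** *Under (H1)–(H4), $\tilde P_F$ is asymptotically unbiased, with*

$$\left|E\left[\frac{\tilde P_F-P_F}{P_F}\right]\right|\le\sum_{i>j}\delta_i\delta_j+o(1/N)=O(1/N). \tag{11}$$

**Proof.** Take expectations in Eq. (4), using $E[u_i]=0$. By Eq. (10) and the Cauchy–Schwarz inequality,

$$E[e_m]=\sum_{i=1}^m E[u_ie_{i-1}]=\sum_{i>j}E[u_iu_j]+o(1/N). \tag{12}$$

Finally, $|E[u_iu_j]|\le\delta_i\delta_j$. $\square$

**Proposition 2.** *Under (H1)–(H4), $\tilde P_F$ is consistent, with*

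$$\delta^2:=E\left[\Big(\frac{\tilde P_F-P_F}{P_F}\Big)^2\right]\le\sum_{i,j=1}^m\delta_i\delta_j+o(1/N)=O(1/N). \tag{13}$$

**Proof.** By Eq. (10) and the triangle inequality,

$$\delta=\|e_m\|=\Big\|\sum_{i=1}^m u_i\Big\|+o(N^{-1/2})\le\sum_{i=1}^m\delta_i+o(N^{-1/2}). \tag{14}$$

Now square and use Eq. (9). $\square$

This completes the proof of the Au–Beck bounds. When the $\tilde P_i$ are uncorrelated, Eq. (14) also gives the usual formula $\delta^2=\sum_i\delta_i^2+o(1/N)$.

Proposition 1 of [1] further describes $\tilde P_F$ as biased for every $N$. This must be read as saying that bias can occur, as it does in Section 7.1. Taken literally the statement is false, since the bias vanishes when $m=1$ and also for the procedure of Appendix A.

## 6. Ergodicity and the normality condition

If $N_c$ is fixed at each conditional level, (H4) may be replaced by ergodicity of the chains. This follows from the Kipnis–Varadhan central limit theorem [8] (see also [9]):

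*Let $S_L$ be the sum of a centered, square-integrable function over $L$ consecutive states of a stationary, reversible, ergodic Markov chain. Then $E[S_L^2]/L$ has a limit $\sigma^2\in[0,\infty]$. If the limit is finite, $S_L/\sqrt L$ converges in distribution to $\sigma G$.*

For $i\ge2$, apply this to $I_{F_i}-P_i$ along one chain of level $i-1$. Reversibility was shown in Section 3, and $\sigma$ is finite by (H3). The relative error $v=S_L/(LP_i)$ of this chain satisfies $\|v\|=O(N^{-1/2})$.

If $\sigma>0$, then $v/\|v\|$ converges in distribution to $G$, and the proof of Lemma 1 gives $\|ve_{i-1}\|=o(N^{-1/2})$. If $\sigma=0$, the same estimate follows from $|e_{i-1}|\le B$. Since $u_i$ is the average of $N_c$ such variables $v$, and $u_1e_0=0$, Lemma 1 holds.

Both propositions therefore hold for a fixed number of ergodic chains under (H1)–(H3) alone. Appendix A treats the opposite regime of many short chains.

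## 7. Examples

Two artificial examples test the premises. In both, $P_i=1/2$ for all $i$ and $L=1$, so that $\gamma_i=0$. One random set $J\subset\{1,\dots,N\}$, containing each index with probability $1/2$, serves all conditional levels. At level $i$, the $k$th seed is drawn from $q(\cdot|F_{i+1})$ if $k\in J$, and from $q(\cdot|F_i\setminus F_{i+1})$ otherwise. Then (H1) and (H3) hold, and $\tilde P_i=|J|/N$ for $i\ge2$.

### 7.1. Example 1: The constants are sharp under (H1)–(H4)

Let $J$ index the samples of level 0 that lie in $F_1$. All the $\tilde P_i$ equal the same binomial proportion, so (H2) and (H4) hold. The $u_i$ coincide, so Eqs. (12) and (14) show that both bounds are attained up to $o(1/N)$. For $m\ge2$, Jensen's inequality shows that the bias is positive for every $N$.

### 7.2. Example 2: Means and variances do not suffice

Let $N$ be even and let $J$ be independent of level 0. Give $|J|$ the values $0$, $N/2$, $N$ with probabilities $1/(2N)$, $1-1/N$, $1/(2N)$, and choose $J$ uniformly given its size. The membership indicators are exchangeable and their sum has variance $N/4$, so they are pairwise uncorrelated. Thus (H2) holds and $\delta_i^2=1/N$.

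Take $m=7$. Given the three values of $|J|$, the conditional mean of $e_m$ is $-1$, $0$ and $63$, respectively. Hence

$$E[e_m]=\frac{31}{N},\qquad \delta^2\ge\frac{63^2}{2N},$$

whereas the sums in Eqs. (11) and (13) are $21/N$ and $49/N$.

These seeds are not taken from the preceding level, so the example says nothing against the algorithm. It shows that any proof of the bounds must use something beyond (H1)–(H3).

## 8. Conclusions

Under the premises of the original analysis, the Au–Beck bounds follow from a telescoping identity and one application of Fatou's lemma. Because the accumulated error is bounded, its higher-order terms never have to be written out. As in that analysis, the levels are chosen in advance and the number of chains is nonrandom. Adaptive thresholds are not covered, and the remainders are not claimed to be uniform in $m$ or $P_F$.

## Appendix A. Seeds drawn from the preceding level

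Conditions (H1) and (H2) idealize the way seeds are obtained. This appendix, which is not needed above, shows that for a standard seed rule and chains of bounded length the bounds hold without any of (H1)–(H4). The unbiasedness below is due to Del Moral [4] and, for this procedure, to Dau and Chopin [6, Proposition 2]. The fourth-moment induction is standard in particle filtering [10].

Suppose that, given the earlier levels, the seeds at level $i$ are drawn independently and uniformly from the samples of level $i-1$ lying in $F_i$, and that the chains are run independently. If there is no such sample, then $\tilde P_F=0$, and for definiteness the seeds are placed at a fixed point of $F_i$.

**Proposition 3.** *For this procedure, $E[\tilde P_F]=P_F$. If the chain lengths remain bounded, then*

$$\delta^2\le\sum_{i,j=1}^m\delta_i\delta_j+O(N^{-3/2})=O(1/N).$$

*Here $\delta_i$ is the actual c.o.v. of $\tilde P_i$, which need not be given by Eq. (9).*

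**Proof.** For bounded measurable $f$, let $\pi_i(f)$ be its mean under $q(\cdot|F_i)$, and put

$$T_i(f)=\frac{1+e_i}{N}\sum_{k=1}^N f\big(\boldsymbol\theta_k^{(i)}\big).$$

For $i\ge1$, let $\bar f(\boldsymbol\theta)$ be the expected average of $f$ along a level-$i$ chain with seed $\boldsymbol\theta$, and let $g=I_{F_i}\bar f/P_i$. Stationarity gives $\pi_{i-1}(g)=\pi_i(\bar f)=\pi_i(f)$. Since $e_i$ is determined by levels $0,\dots,i-1$,

$$E[T_i(f)\mid\text{earlier levels}]=\frac{1+e_i}{N\tilde P_i}\sum_{k=1}^N (I_{F_i}\bar f)\big(\boldsymbol\theta_k^{(i-1)}\big)=T_{i-1}(g). \tag{A1}$$

When $\tilde P_i=0$, the two outer expressions are both zero. By induction, $E[T_i(f)]=\pi_i(f)$. As $1+e_k=T_{k-1}(I_{F_k}/P_k)$, we get $E[e_k]=0$ for every $k$.

Now let the chain lengths be bounded, and write $\|X\|_4=(E[X^4])^{1/4}$. An average of $r$ independent centered variables bounded by $b$ has fourth moment at most $3b^4/r^2$, as expanding the fourth power shows. Given the earlier levels, $T_i(f)-T_{i-1}(g)$ is such an average, with $r=N/L$ and $b=2B\sup|f|$. So is $T_0(f)-\pi_0(f)$, with $r=N$. Since $\sup|g|\le\sup|f|/P_i$, induction yields

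$$\|T_i(f)-\pi_i(f)\|_4\le C_i\sup|f|\,N^{-1/2}, \tag{A2}$$

with $C_i$ independent of $f$ and $N$.

In particular, $\|e_i\|_4=O(N^{-1/2})$. The same holds for $u_i=e_i-(1+u_i)e_{i-1}$, because $0\le1+u_i\le B$. Hence

$$\|u_ie_{i-1}\|\le\|u_i\|_4\,\|e_{i-1}\|_4=O(1/N).$$

From $E[e_i-e_{i-1}]=0$ we obtain $E[u_i]=-E[u_ie_{i-1}]=O(1/N)$. Therefore

$$\delta_i=\frac{\|u_i-E[u_i]\|}{1+E[u_i]}=\|u_i\|+O(1/N)=O(N^{-1/2}).$$

Eq. (4) now gives $\delta\le\sum_i\delta_i+O(1/N)$, and squaring finishes the proof. $\square$
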